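# A Semidefinite Approach to Learning Nonlinear Mixed Membership Models with Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for mixed membership network models typically need a bilinear rule for forming edges and a special law for the memberships, such as a Dirichlet law or one with pure nodes. Anandkumar, Ge, Hsu and Kakade asked whether these two restrictions can be lifted. We show that lifting the first makes it possible to lift the second.

We study a nonparametric model in which memberships take values in arbitrary spaces, and edge probabilities are a known function of a sum of unknown pairwise interactions. The memberships may be correlated in any way that does not nearly rule out a combination of two of them. Under a nonlinear analogue of full rank, we recover the contribution of each of the $k$ communities from one graph in polynomial time. The required average degree is polynomial in $k$, the inverse accuracy and the conditioning, and it does not grow with the size of the network. For the bilinear rule, the same task is impossible. With independent memberships, the method also learns models in which communities forbid edges. The main tool is a semidefinite program that flips the signs of the hidden summands of an additive function.

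## 1 Introduction

People belong to several communities at once, and their memberships are related. Where someone lives says something about where they work, and both say something about their interests. A network shows only the combined effect of these communities. The learning problem is to separate them.

In the mixed membership model of Airoldi et al. (2008), node $u$ has a Dirichlet vector $\pi_u$, and an edge appears with probability $\pi_u^\top P\pi_v$. Anandkumar, Ge, Hsu and Kakade (2014) learned this model in polynomial time by decomposing a tensor of 3-star counts. They closed with two questions:

1. Is there an identifiable and learnable model that goes beyond the linear rule, so that memberships can, for instance, exclude an edge?
2. Can the memberships have arbitrary correlations?

The second question is difficult for a bilinear rule, because a change of basis mixes the communities and leaves the network unchanged. Existing methods select a basis using some property of the membership law. We show that a nonlinear rule selects the basis itself, and that convex programming can find it without knowing the rule.

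### 1.1 Summary of Results

**Learning nonlinear mixed membership models.** Node $u$ has a state $x_u(i)$ in each community $i\in[k]$. A state can be a bit, a strength, a role or a position in a geometric space. The vectors $x_u$ are drawn independently from an unknown law $\mu$, and

$$\Pr[u\sim v]=\rho\,\phi\big(b_u+b_v+L(x_u,x_v)\big),\qquad L(x,y)=\sum_{i,j\in[k]}K_{ij}\big(x(i),y(j)\big).\tag{1}$$

The sparsity $\rho$ and the link $\phi$ are known. Typical links are the identity, exponential and logistic functions. The node effects $b_u$, the state spaces and the centered interactions $K_{ij}$ are unknown, and the interactions may have infinite rank.

The contribution of community $i$ is $L_i(x,y)=\sum_jK_{ij}(x(i),y(j))$. Its row $L_i(x_u,\cdot)$ depends on $u$ only through $x_u(i)$. Since the state spaces are unknown, recovering this row is what it means to recover the membership.

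We impose four conditions, quantified in Section 4.1 by an exponent $a$ and a bound $B$:

- **A1.** Any two memberships can occur together.
- **A2.** The columns of each $L_i$, and their pairwise products, are approximately spanned by the columns of $L$.
- **A3.** Every community has some effect.
- **A4.** The link is rarely flat.

**Theorem 1.1 (Main Result).** *For each $a$ there is a constant $C$ with the following property. If A1–A4 hold and*

$$n\rho\ge (kB/\varepsilon)^C,\tag{2}$$

*then Algorithm 1 runs in polynomial time and, with probability at least $1-\varepsilon$, returns matrices that satisfy, after relabeling,*

$$\max_{i\in[k]}\ \frac1{n^2}\sum_{u,v}\big|\hat L_i(u,v)-L_i(x_u,x_v)\big|\le\varepsilon.\tag{3}$$

The theorem needs no pure nodes, no sparsity of memberships, no independence and no initial estimate. Every membership law is within total variation distance $\gamma$ of one that satisfies A1 with $a=1$ and $B=k^2/\gamma$.

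**Identifiability comes from nonlinearity.** Consider strengths in $[0,1]$ and the rule

$$\Pr[u\sim v]=\rho\Big(x_u^\top P_0x_v+\sigma\sum_i\min\{x_u(i),x_v(i)\}\Big),\qquad P_0\succeq0.\tag{4}$$

When $\sigma=0$, there are membership laws satisfying A1 for which no estimator recovers the communities (Proposition 4.5). When $\sigma$ is at least inverse polynomial, A2 holds for every membership law (Proposition 4.3). We also verify A2 for noisy-or rules with fractional memberships, for full-rank interactions between finitely many states, and for $\sum_{ij}(P_0)_{ij}\min\{x(i),y(j)\}$ with indefinite $P_0$.

**Exclusionary relationships.** Suppose the edge probability is a product of unknown factors, one for each community, and that the factors may vanish. Theorem 4.4 learns such models when the memberships are independent. It applies even when most pairs of nodes are forbidden to connect.

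**Scope.** The exponent in (2) is large, and we do not claim an optimal threshold. We treat arbitrary correlations and outright exclusion in separate theorems. Handling both at once remains open.

### 1.2 Overview of Techniques

**The network supplies additive functions.** Each column of $L$ has the form $f(x)=\sum_if_i(x(i))$, and so does every linear combination of columns. After denoising, we can evaluate such functions at the nodes, although we cannot see their summands.

**A constraint that enforces orthogonality.** Let $\psi=\sum_i\psi_i$ be an additive map into a Euclidean space. If $|\psi|^2$ is also additive, the cross terms must vanish, so different summands move in orthogonal subspaces. This condition is linear in the Gram matrix of $\psi$. It can therefore be imposed without knowing the coordinates.

**Flipping signs.** Changing the signs of orthogonal vectors preserves the length of their sum. We use this to design a semidefinite program that takes $f$ and a test vector $g$ and returns $\sum_i\operatorname{sign}(\mathbb E[gf_i])f_i$. As $g$ moves along a random half-circle, the signs change one at a time. Each jump reveals one summand.

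**Sample analysis.** When $L$ has infinite rank, accurate approximation requires large coefficients, and perturbation bounds that depend on those coefficients are too weak. Our stability bound depends only on the second moment of $\psi$.

### 1.3 Related Work

**Bilinear models.** Hopkins and Steurer (2017) extended the Dirichlet guarantees to bounded degree. Other efficient methods assume pure nodes (Kaufmann et al., 2015; Mao et al., 2021; Jin et al., 2024). Huang and Fu (2019) proved identifiability for correlated memberships that are sufficiently scattered, using a nonconvex criterion. Li and Liang (2017) allow strong correlations in nonnegative factorization, given a good initialization.

**Binary memberships.** Nonlinear network models with binary memberships were introduced by Miller et al. (2009), Latouche et al. (2011) and Kim and Leskovec (2012). The closest algorithmic precedent for our work is Kueng and Tropp (2019). They factor a noiseless matrix into binary components by semidefinite programming, using the quadratic identity that a binary variable satisfies. Jaffe et al. (2018) learn dependent binary variables from tensor eigenpairs. Condition A2 replaces such identities by closure under multiplication, which also makes sense for continuous states and infinite rank.

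**Additive and multiplex models.** Lachapelle et al. (2023) showed that smooth, sufficiently nonlinear additive decoders identify dependent latent variables. The principle that nonlinearity can substitute for independence appears there, under a nonlinearity condition that asks less than A2. Their theorem concerns exact minimizers of a reconstruction loss and gives no efficient algorithm. Abraham et al. (2013) separate unions of small-world graphs whose layers have low local correlation. Their singular kernels fall outside our model.

**Borrowed tools.** Our denoising step combines ideas of Cai and Zhou (2013) and Guédon and Vershynin (2016). The identity $(\sum_i|\beta_i|)^2=\inf_p\sum_i\beta_i^2/p_i$, over probability vectors $p$, is standard in kernel learning (Micchelli and Pontil, 2005). Milli et al. (2019) recover hidden units from the jumps of a gradient along a line. Arora et al. (2017) apply logarithms of co-occurrence probabilities to noisy-or networks.

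## 2 Community Models and Additive Functions

### 2.1 Community Membership Models

**Notation.** We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Averages over the $n$ nodes are denoted by $\mathbb E_n$, and $\|h\|_p=(\mathbb E_n|h|^p)^{1/p}$. Inside these averages, a function stands for its vector of values at the nodes. Throughout, $k\ge2$, $a,B\ge1$, $\rho\le1$ and $\varepsilon\le1/2$. We put

$$H=kB,\qquad N=kB/\varepsilon.$$

**Memberships.** Community $i$ has a measurable state space $\mathcal X_i$. The pairs $(x_u,b_u)$ are i.i.d., with $|b_u|\le B$. The vector $x_u\in\mathcal X=\prod_i\mathcal X_i$ has law $\mu$, with marginals $\mu_i$.

**Edges.** Each community has an unknown feature map $\Psi_i:\mathcal X_i\to\mathcal H_i$ into a separable Hilbert space, with $|\Psi_i|\le1$ and $\mathbb E\Psi_i=0$. Let $\Psi(x)=(\Psi_i(x(i)))_{i\in[k]}$. Let $P$ be an unknown self-adjoint operator on $\bigoplus_i\mathcal H_i$, with $\|P\|\le B$. The precise form of (1) is

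$$L(x,y)=\langle\Psi(x),P\Psi(y)\rangle,\qquad S_{uv}=b_u+b_v+L(x_u,x_v).\tag{5}$$

Given the node labels, the entries $G_{uv}$ of the adjacency matrix, for $u<v$, are independent Bernoulli variables with means $\rho\phi(S_{uv})$. The contribution of community $i$ is

$$L_i(x,y)=\big\langle\Psi_i(x(i)),(P\Psi(y))_i\big\rangle.$$

It has mean zero in $x$, and $\sum_i|L_i(x,y)|\le H$.

Centering the features only changes the node effects. The bilinear rule corresponds to $\Psi_i(s)=s-\mathbb E\,x(i)$. In general, (5) keeps the connectivity operator and lets each membership act through an unknown nonlinear map.

### 2.2 A Variational Formula for the Summands

A function on $\mathcal X$ is *additive* if it is a sum of functions of single coordinates. Our algorithm rests on the following identity.

**Proposition 2.1.** *Assume A1. Let $f=\sum_if_i$ be additive, with bounded mean-zero summands, and let $g$ be bounded. Then*

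$$\inf_\psi\big|\mathbb E[g\psi]\big|=\sum_i\big|\mathbb E[gf_i]\big|.$$

*The infimum is over square-integrable, mean-zero, additive maps $\psi$ into Euclidean spaces such that $|\psi|^2$ is additive and $f=e\cdot\psi$ for some $|e|\le1$.*

*Proof.* The lower bound is Lemma A.1 with $\eta\to0$. For the upper bound, take a positive probability vector $p$, and put $\psi=(f_i/\sqrt{p_i})_i$ and $e=(\sqrt{p_i})_i$. These are feasible, and $|\mathbb E[g\psi]|^2=\sum_i(\mathbb E[gf_i])^2/p_i$. Now take the infimum over $p$. ∎

The left side refers only to the space of additive functions. The right side sees their individual summands.

## 3 Algorithm for Learning Nonlinear Mixed Membership Models

### 3.1 Estimating the Scores

The *max-norm* $\|X\|_{\max}$ is the least value of $\max_u|\alpha_u|\max_v|\beta_v|$ over factorizations $X_{uv}=\alpha_u\cdot\beta_v$. Its balls are semidefinite representable, and (5) gives $\|S\|_{\max}\le2H$. Let $\Lambda$ be an antiderivative of $\phi$, which we assume can be evaluated efficiently. We compute

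$$\hat S\in\arg\min_{\|X\|_{\max}\le2H}\ \sum_{u\ne v}\Big(\Lambda(X_{uv})-\frac{G_{uv}}\rho X_{uv}\Big),\qquad \hat L=\Pi\hat S\Pi,\tag{6}$$

where $\Pi=I-\mathbf 1\mathbf 1^\top/n$ removes the node effects. Write $\hat\ell_v$ for column $v$ of $\hat L$, and put $A=\hat L/n$.

### 3.2 Flipping the Signs of Hidden Summands

The following program is the empirical form of Proposition 2.1. The matrix $Q$ represents the Gram matrix of $\psi$.

> **Procedure 1: $\mathrm{Flip}(\hat f,g)$.**
>
> The variables are a symmetric matrix $M\in\mathbb R^{n\times n}$, vectors $w,z\in\mathbb R^n$ and a scalar $c\in[0,T]$. With $Q=AMA^\top$, minimize $Q[g]:=n^{-2}g^\top Qg$ subject to
> $$M\succeq ww^\top,\qquad\|Aw-\hat f\|_2\le\eta,\qquad\|\operatorname{diag}Q-c\mathbf 1-Az\|_1\le\eta,$$
> $$\operatorname{tr}Q\le nT,\qquad\operatorname{tr}M\le nR^2,\qquad\|z\|_2\le R.$$
> Return $Qg/(n\sqrt{Q[g]})$. If the program is infeasible or has value zero, return zero.

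### 3.3 Reconstructing the Communities

We first split a single random combination of columns, called the *anchor*. To split any other column, we add a small multiple of it to the anchor. This leaves the signs unchanged, so the labels agree across columns.

> **Algorithm 1.**
>
> 1. **Scores.** Compute $\hat L$ by (6).
> 2. **Anchor.** Independently draw nodes $v_1,\dots,v_m$ uniformly from $[n]$ and numbers $\alpha_1,\dots,\alpha_m$ uniformly from $[-1,1]$. Put $\hat f=\frac1{2m}\sum_r\alpha_r\hat\ell_{v_r}$.
> 3. **Test vectors.** Draw $Z,Z'$ independently from $\mathcal N(0,nAA^\top)$, and put $Z_\theta=Z\cos\theta+Z'\sin\theta$. For $l=0,\dots,J$, let $g_l$ be $Z_{\pi l/J}/U$ with its entries clipped to $[-1,1]$.
> 4. **Jumps.** For $l=1,\dots,J$, define $D_l(h)=\frac12\big(\mathrm{Flip}(h,g_{l-1})-\mathrm{Flip}(h,g_l)\big)$. Let $l_1,\dots,l_k$ be the indices with the largest values of $\|D_l(\hat f)\|_1$.
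> 5. **Signs.** Minimize $\|\hat f-\sum_ic_iD_{l_i}(\hat f)\|_1$ over $c\in[-1,1]^k$.
> 6. **Columns.** Set column $v$ of $\hat L_i$ to
> $$\frac{\operatorname{sign}(c_i)}\tau\Big(D_{l_i}(\hat f+\tau\hat\ell_v)-D_{l_i}(\hat f)\Big),$$
> with its entries clipped to $[-H,H]$.

**Computational complexity.** The parameters $m,J,U,T,R,1/\tau,1/\eta$ are fixed in Appendix A, and each is at most a power of $N$. The algorithm makes $O(J+kn)$ calls to Procedure 1. Every convex program has a bounded feasible set and needs only inverse polynomial accuracy. We omit these numerical errors from the analysis.

## 4 Sample Analysis for the Learning Algorithm

### 4.1 General Models

**[A1] Condition on the memberships.** For each pair $i\ne j$, there is a probability measure $\lambda_{ij}$ on the remaining coordinates such that $\nu_{ij}=\mu_i\otimes\mu_j\otimes\lambda_{ij}$ satisfies

$$\nu_{ij}(E)\le B\,\mu(E)^{1/a}\quad\text{for every event }E.$$

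For example, start from any law and, with probability $\gamma$, redraw a random pair of coordinates independently from their marginals. The result satisfies A1 with $a=1$ and $B=k^2/\gamma$.

Some condition of this kind is needed, since two communities whose states always agree cannot be separated. A1 also means that strengths are not normalized to sum to one.

**[A2] Nonlinear full rank.** Write $Lw=\int L(\cdot,y)w(y)\,d\mu(y)$. Call a function $h$ *representable* if, for every $t\in(0,1]$, there is a $w$ with

$$\|h-\mathbb Eh-Lw\|_\mu\le t,\qquad\|w\|_\mu\le(B/t)^a.$$

We require $L_i(\cdot,y)$ and $L_i(\cdot,y)L_i(\cdot,y')$ to be representable for all $i,y,y'$.

The first requirement corresponds to full rank of the connectivity matrix. The second is where nonlinearity enters.

**[A3] Visibility.** For each $i$, we have $\mathbb E\,L_i(x,y)^2\ge1/B$, where $x,y$ are independent with law $\mu$.

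**[A4] Condition on the link.** The function $\phi$ is nondecreasing and continuously differentiable, and $\mathbb E\,\phi(S_{12})\le B$. The local slope $\phi'_*(s)=\min_{|t-s|\le1}\phi'(t)$ satisfies $\Pr[\phi'_*(S_{12})\le r]\le Br^{1/a}$ for all $r>0$.

For an estimate $\hat L$, define its error $\Delta$ by

$$\Delta^2=\frac1{n^2}\sum_{u,v}\big(\hat L(u,v)-L(x_u,x_v)\big)^2.$$

**Theorem 4.1 (Guarantees on separating the communities).** *Assume A1–A3. There is a constant $C_2=C_2(a)$ such that, for $n\ge N^{C_2}$, the following holds with probability at least $1-\varepsilon/10$ over the memberships. For every $\hat L$ with $\Delta\le N^{-C_2}$, Steps 2–6 of Algorithm 1 achieve (3) with probability at least $1-6\varepsilon/10$.*

The error in $\hat L$ may be adversarial.

**Lemma 4.2 (Accuracy of the scores).** *Assume A4 and $n\rho\ge1$. The estimate (6) satisfies $\mathbb E\Delta^2\le H^{O(1)}(n\rho)^{-1/(4a)}$.*

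Theorem 1.1 follows from these two statements and Markov's inequality.

### 4.2 Edge Rules with Nonlinear Full Rank

Say that the features are *closed under products* if, for all $i,y,y'$, there are a constant $c$ and a vector $|\omega|\le B$ such that

$$L_i(\cdot,y)L_i(\cdot,y')=c+\langle\omega,\Psi_i\rangle.\tag{7}$$

The following three families satisfy (7), after a polynomial increase in $B$.

**Finite states.** Suppose $\dim\mathcal H_i=|\mathcal X_i|-1$ and $\Psi_i$ has covariance at least $I/B$. Then every function $h$ of the state has the form in (7), with $|\omega|\le\sqrt B\,\|h\|_\mu$. This includes binary memberships, and layers that are themselves block models.

**The minimum rule.** On $[0,1]$, the kernel $\min\{s,t\}$ has centered features

$$\Psi_i(s)=\mathbf 1_{[0,s]}-\mathbb E\,\mathbf 1_{[0,x(i)]}\in L^2[0,1].$$

The function $\langle\theta,\Psi_i\rangle$ has derivative $\theta$ and is bounded by $|\theta|$. By the product rule, the product of two such functions has the form in (7), with $|\omega|\le2|\theta||\theta'|$.

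**Fractional noisy-or.** The edge probability $1-\prod_i(1-\theta x(i)y(i))$, with $0<\theta<1$, has link $1-e^{-t}$. Its kernel is $-\log(1-\theta st)=\sum_{r\ge1}\theta^rs^rt^r/r$. In the corresponding feature space, $c_0+\sum_rc_rs^r$ has squared norm $\sum_rrc_r^2\theta^{-r}$. A product of two centered columns has $|c_r|\le(r+1)\theta^r/(1-\theta)^2$. Its norm is therefore polynomial in $1/(1-\theta)$.

**Proposition 4.3.** *Assume (7) and one of the following:*

*(a) $P\succeq I/B$ or $P\preceq-I/B$.*

*(b) A1 holds, $\|P^{-1}\|\le B$, and every $\Psi_i$ has covariance at least $I/B$.*

*(c) A1 holds, and $L$ is the centered form of $\sum_{ij}(P_0)_{ij}\min\{x(i),y(j)\}$, where $\|P_0^{-1}\|\le B$ and $\mu_i\le B\mu_j$ for all $i,j$.*

*Then A2 holds, with $a$ replaced by a constant $C=C(a)$ and $B$ replaced by $H^C$.*

With the features of the minimum rule, the model (4) has $P\succeq\sigma I$, so it falls under (a).

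### 4.3 Models with Exclusion

Now let $\mu=\bigotimes_i\mu_i$, and let the edge probabilities be $\rho W(x_u,x_v)$, where

$$W(x,y)=\prod_iK_i\big(x(i),y(i)\big).$$

The kernels $K_i$ are symmetric and nonnegative, and they may vanish on sets of positive measure. Although $\log W$ can be infinite, the common-neighbor kernel also factors:

$$W^{(2)}(x,y):=\int W(x,z)W(z,y)\,d\mu(z)=\prod_iK_i^{(2)}\big(x(i),y(i)\big).$$

Here $K_i^{(2)}(s,t)=\int K_i(s,r)K_i(r,t)\,d\mu_i(r)$.

**Theorem 4.4 (Guarantees under exclusion).** *Suppose that $S=\log W^{(2)}$ has the form (5) and satisfies A2 and A3. Suppose also that $\mathbb EW^6\le B$ and $\mathbb E(W^{(2)})^{-1/a}\le B$. Under (2), a polynomial-time algorithm achieves (3) with probability at least $1-\varepsilon$. Here $L_i$ is $\log K_i^{(2)}$, centered in both arguments.*

**Application to rival communities.** Give each coordinate the states $0,+,-$, where $+$ and $-$ each have probability $p\le1/4$. Let $K_i(+,-)=K_i(-,+)=0$, and let all other entries equal one. Two nodes cannot connect if they take opposite sides in any of the $k$ rivalries.

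Subtract the row and the column of state $0$ from $\log K_i^{(2)}$. The remaining $2\times2$ matrix has eigenvalues

$$\log\frac{1-p}{1-2p}\qquad\text{and}\qquad\log\frac{1-2p}{(1-p)^3},$$

both of order $p$. Hence A3 and Proposition 4.3(b) hold with $B$ polynomial in $k/p$. Also $\mathbb E[1/W^{(2)}]\le(1+16p^2)^k$.

The theorem thus applies with polynomial parameters whenever $p\ge k^{-O(1)}$ and $kp^2=O(\log k)$. In this range, the fraction $(1-2p^2)^k$ of permitted pairs can tend to zero.

### 4.4 Proof Outline

**Step 1: Orthogonality.** Lemma A.1 proves a stable form of the lower bound in Proposition 2.1.

**Step 2: Sampling.** Lemmas A.3 and A.4 transfer functions between the population and the observed nodes.

**Step 3: Rounding.** Lemma A.5 shows that Procedure 1 returns the signed sum.

**Step 4: Reconstruction.** Appendix B shows that the random test vectors flip one sign at a time, and proves Theorem 4.1.

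**Step 5: Denoising.** Appendix C proves Lemma 4.2 and Theorem 4.4.

The two propositions of this section are proved in Appendix D.

### 4.5 Comparison with Previous Results

For the bilinear Dirichlet model, Anandkumar et al. (2014) and Hopkins and Steurer (2017) obtain much sharper degree requirements than (2). Our theorem does not cover that model. Indeed, no theorem that assumes only A1 about the memberships can cover all bilinear rules.

**Proposition 4.5.** *Let $k$ be a power of four, let $\rho\le1/k$, and let $\Pr[u\sim v]=\rho\,x_u\cdot x_v$. There is a law on $[0,1]^k$ that satisfies A1, A3, A4 and the first requirement of A2, with $a=1$ and $B=k^{O(1)}$, and for which the following holds. Every estimator achieves (3) with $\varepsilon=1/(100k^2)$ with probability at most $1/2+o(1)$, as $n\to\infty$.*

## 5 Conclusion

We have given a polynomial-time algorithm for a nonparametric family of overlapping community models with nearly unrestricted correlations. It uses one structural fact: a product of two functions stays additive when they concern the same community. The same algorithm learns exclusionary models with independent memberships.

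Three problems remain. One is to reach the optimal degree, and another is to learn the link along with the communities. The third is to combine outright exclusion with correlated memberships, where the common-neighbor kernel no longer factors.

## Appendix A: Analysis of the Semidefinite Program

**Choice of parameters.** A quantity is *moderate* if it is at most $N^C$, where $C$ depends only on $a$ and not on the constants $C_1,C_2$ below. We fix the parameters in three stages.

1. The proof of Lemma B.1 specifies moderate values of $m$, $J$, $U$ and $1/\kappa$, with $\kappa\le1$. Put $T=4kH^3/\kappa$ and $\tau=\kappa/(2H)$.
2. Put $\eta=N^{-C_1}$ and $R=T(B/\eta^2)^a$. A quantity is *negligible* if it is at most a moderate multiple of $\eta^c$, for some $c=c(a)>0$. We take $C_1$ large enough that each negligible bound below is smaller than the inverse moderate quantities with which it is compared. In particular, $\eta\le1/(2T)$.
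3. Let $\zeta$ be as in Lemma A.3. A *sampling error* is a quantity bounded by a moderate multiple of $R^2(\Delta+\sqrt\zeta)$. We take $C_2$ large enough that $\Delta,\zeta\le1$ and all sampling errors below are at most $\eta^4$.

### A.1 Consequences of A1

**Lemma A.1 (Stable sign flips).** *Assume A1. Let $\psi=\sum_i\psi_i$ be an additive map into a Euclidean space, with $\mathbb E\psi=0$. Let $f=\sum_if_i$ and $q$ be real additive functions, with $\mathbb Ef_i=0$ and $|f_i|\le H$. Suppose that, for some $|e|\le1$, $T\ge1$ and $\eta\in(0,1]$,*

$$\mathbb E|\psi|^2\le T,\qquad\mathbb E\big||\psi|^2-q\big|\le\eta,\qquad\mathbb E|e\cdot\psi-f|\le\eta.$$

*Then every measurable $g:\mathcal X\to[-1,1]$ satisfies*

$$\sum_i|\mathbb E[gf_i]|\le|\mathbb E[g\psi]|+22k^2BHT\,\eta^{1/(8a^2)}.$$

*Proof.* Put $V=\eta^{-1/(8a)}$, $\delta_1=B\eta^{1/(2a)}$ and $\delta_2=BT\eta^{1/(4a^2)}$. By Markov's inequality and A1, every $\nu_{ij}$ satisfies

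$$\nu_{ij}\big(\big||\psi|^2-q\big|>\sqrt\eta\big)\le\delta_1,\qquad\nu_{ij}\big(|e\cdot\psi-f|>\sqrt\eta\big)\le\delta_1,\qquad\nu_{ij}(|\psi|>V)\le\delta_2.$$

Draw $x,x'$ independently from $\mu$, and set

$$X_i=\psi_i(x(i))-\psi_i(x'(i)),\qquad Y_i=f_i(x(i))-f_i(x'(i)).$$

Consider two points with law $\nu_{ij}$ that have independent $i$-th coordinates and agree elsewhere. The increments of $\psi$ and $f$ between them have the law of $(X_i,Y_i)$. Therefore

$$\Pr[|X_i|>2V]\le2\delta_2,\qquad\Pr[|e\cdot X_i-Y_i|>2\sqrt\eta]\le2\delta_1.\tag{8}$$

Next, independently draw two values of coordinate $i$ from $\mu_i$, two values of coordinate $j$ from $\mu_j$, and one value of the remaining coordinates from $\lambda_{ij}$. Each corner of the resulting rectangle has law $\nu_{ij}$. The alternating sum of $q$ over the corners is zero. The alternating sum of $|\psi|^2$ has the law of $2X_i\cdot\tilde X_j$, where $\tilde X_j$ is an independent copy of $X_j$. Hence

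$$\Pr\big[|X_i\cdot\tilde X_j|>2\sqrt\eta\big]\le4\delta_1\qquad(i\ne j).\tag{9}$$

Let $\mathcal G$ be the event that $|X_i|\le2V$ for all $i$, so that $\Pr[\mathcal G^c]\le2k\delta_2$. Define $\mathbf m_i=\mathbb E[g(x)\mathbf 1_{\mathcal G}X_i]$. We need three bounds on these vectors.

First, $\sum_iX_i=\psi(x)-\psi(x')$ has second moment at most $2T$. By Cauchy–Schwarz,

$$\Big|\sum_i\mathbf m_i-\mathbb E[g\psi]\Big|\le2\sqrt{kT\delta_2}.$$

Second, write $\mathbf m_i\cdot\mathbf m_j$ as an expectation over two independent copies of $(x,x')$. For $i\ne j$, (9) gives

$$|\mathbf m_i\cdot\mathbf m_j|\le2\sqrt\eta+16V^2\delta_1\le18B\eta^{1/(4a)}.$$

Third, $\mathbb E[g(x)Y_i]=\mathbb E[gf_i]$, so (8) gives

$$|e\cdot\mathbf m_i-\mathbb E[gf_i]|\le2\sqrt\eta+4(V+H)\delta_1+4kH\delta_2\le14kBHT\eta^{1/(8a^2)}.$$

For any signs $\sigma_i$, the second bound implies

$$\sum_i\sigma_i\,e\cdot\mathbf m_i\le\Big|\sum_i\sigma_i\mathbf m_i\Big|\le\Big|\sum_i\mathbf m_i\Big|+6k\sqrt B\,\eta^{1/(8a)}.$$

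Take $\sigma_i$ to be the sign of $\mathbb E[gf_i]$, and apply the first and third bounds. ∎

**Lemma A.2 (Summands cannot cancel).** *Assume A1. If $h=\sum_ih_i$ is additive, with $\mathbb Eh_i=0$ and $|h_i|\le H$, then*

$$\mathbb Eh_i^2\le6BH^2(\mathbb E|h|)^{1/(2a)}\quad\text{for every }i.$$

*Proof.* Put $s=\mathbb E|h|$. We may assume $s\le1$. As in (8), two independent values of $h_i$ differ by more than $2\sqrt s$ with probability at most $2Bs^{1/(2a)}$. Thus $2\mathbb Eh_i^2\le4s+8BH^2s^{1/(2a)}$. ∎

### A.2 Passing Between the Sample and the Population

Put $\Xi=(1,\Psi)$. A *quadratic of size $s$* is a function $\langle\Xi,\Theta\Xi\rangle$, where $\Theta$ has Hilbert–Schmidt norm at most $s$. This includes the affine functions of $\Psi$.

**Lemma A.3.** *Let $\zeta=40(k+1)/(\varepsilon\sqrt n)$. With probability at least $1-\varepsilon/10$, all of the following hold.*

*(a) Every quadratic $h$ of size $s$ satisfies $\big|\mathbb E_n|h|-\mathbb E|h|\big|\le s\zeta$.*

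*(b) For every $g\in[-1,1]^n$, there is a function $\tilde g:\mathcal X\to[-1,1]$ with $|\mathbb E_n[g\Psi]-\mathbb E[\tilde g\Psi]|\le\zeta$.*

*(c) For every $w\in L^2(\mu)$, there is a $w'\in\mathbb R^n$ with $\|w'\|_2\le\|w\|_\mu$ and $|\mathbb E[w\Psi]-\mathbb E_n[w'\Psi]|\le\sqrt\zeta\,\|w\|_\mu$.*

*Proof.* Symmetrization bounds the expected supremum in (a), for $s=1$, by twice the corresponding Rademacher average. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that composing with a 1-Lipschitz function vanishing at zero increases that average by a factor of at most two. With independent random signs $\epsilon_u$, the expected supremum is therefore at most

$$4\,\mathbb E\Big|\frac1n\sum_u\epsilon_u\,\Xi(x_u)\otimes\Xi(x_u)\Big|\le\frac{4(k+1)}{\sqrt n}.$$

Markov's inequality gives (a).

The sets $\{\mathbb E_n[g\Psi]\}$ and $\{\mathbb E[\tilde g\Psi]\}$ in (b) are convex and weakly compact. Their support functions are $\mathbb E_n|\langle\theta,\Psi\rangle|$ and $\mathbb E|\langle\theta,\Psi\rangle|$. By (a), these differ by at most $\zeta$ on unit vectors $\theta$. The Hausdorff distance between the sets is thus at most $\zeta$.

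For (c), apply the same argument to the images of the two $L^2$ unit balls. Their support functions are the square roots of $\mathbb E_n\langle\theta,\Psi\rangle^2$ and $\mathbb E\langle\theta,\Psi\rangle^2$, which differ by at most $\sqrt\zeta$. ∎

In the rest of Appendices A and B, we work on this event, under the hypotheses of Theorem 4.1.

Let $\mathcal F$ be the set of functions $f=\sum_v\alpha_vL(\cdot,x_v)$ with $\sum_v|\alpha_v|\le1$. The summands of such an $f$ are $f_i=\sum_v\alpha_vL_i(\cdot,x_v)$. They satisfy $\mathbb Ef_i=0$ and $\sum_i|f_i|\le H$. Each is linear in $\Psi$, with a coefficient of norm at most $H$.

**Lemma A.4.** *For $f\in\mathcal F$, $i\in[k]$ and $t\in[\eta^2,1]$, there are $w_i,z_i\in\mathbb R^n$ with $\|w_i\|_2,\|z_i\|_2\le(B/t)^a$ such that*

$$\|Aw_i-f_i\|_2\le2t,\qquad\|Az_i+\mathbb Ef_i^2-f_i^2\|_1\le2t.$$

*Proof.* The representable functions form a symmetric convex set. By A2, this set contains $f_i$ and $f_i^2$. Let $w$ and $z$ be their population witnesses at accuracy $t$.

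Apply Lemma A.3(a) to the quadratics $(Lw-f_i)^2$ and $Lz+\mathbb Ef_i^2-f_i^2$. This gives

$$\|Lw-f_i\|_2^2\le t^2+\eta^4,\qquad\|Lz+\mathbb Ef_i^2-f_i^2\|_1\le t+\eta^4.$$

Let $w_i$ and $z_i$ be the vectors supplied by Lemma A.3(c). Then $\|Aw_i-Lw\|_2\le(\Delta+H\sqrt\zeta)\|w\|_\mu$, which is a sampling error. The same holds for $z_i$. ∎

### A.3 Guarantee for Procedure 1

**Lemma A.5.** *Let $f\in\mathcal F$ and $\|\hat f-f\|_2\le\eta/2$. Let $g\in[-1,1]^n$ satisfy $|\mathbb E_n[gf_i]|\ge\kappa$ for all $i$, and put $\sigma_i=\operatorname{sign}\mathbb E_n[gf_i]$. Then*

$$\Big\|\mathrm{Flip}(\hat f,g)-\sum_i\sigma_if_i\Big\|_1$$

*is negligible.*

*Proof.* Put $\beta_i=|\mathbb E_n[gf_i]|$, $\beta=\sum_i\beta_i$ and $p_i=\beta_i/\beta$. Then $\kappa\le\beta\le H$ and $p_i\ge\kappa/H$.

**A feasible point of small value.** Apply Lemma A.4 with $t=\eta^2$, and set

$$w=\sum_iw_i,\qquad M=\sum_i\frac{w_iw_i^\top}{p_i},\qquad z=\sum_i\frac{z_i}{p_i},\qquad c=\sum_i\frac{\mathbb Ef_i^2}{p_i}.$$

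Cauchy–Schwarz gives $M\succeq ww^\top$. The bounds on $c$, $\operatorname{tr}Q$, $\operatorname{tr}M$ and $z$ follow from $\sum_i1/p_i\le kH/\kappa$ and the definitions of $T$ and $R$. The remaining two constraints hold because

$$\|Aw-\hat f\|_2\le2kt+\eta/2\le\eta,$$

$$\|\operatorname{diag}Q-c\mathbf 1-Az\|_1\le\sum_i\frac{2t(2H+2t)+2t}{p_i}\le2Tt\le\eta.$$

The value at this point is at most $\sum_i(\beta_i+2t)^2/p_i\le\beta^2(1+2t/\kappa)^2$. The optimal $Q$ therefore satisfies

$$\sqrt{Q[g]}\le\beta+\eta.\tag{10}$$

**A lower bound at every feasible point.** Let $(M,w,z,c)$ be feasible, and let $V_v$ be the rows of $M^{1/2}$. Since $M\succeq ww^\top$, there is a vector $|e|\le1$ with $w_v=e\cdot V_v$ for all $v$. Define

$$\hat\psi_u=\frac1n\sum_v\hat L(u,v)V_v,\qquad\psi(x)=\frac1n\sum_vL(x,x_v)V_v,\qquad q(x)=c+\frac1n\sum_vL(x,x_v)z_v.$$

Then $Q_{uu'}=\hat\psi_u\cdot\hat\psi_{u'}$ and $(Aw)_u=e\cdot\hat\psi_u$. The functions $\psi$ and $q$ are exactly additive, and $\mathbb E\psi=0$.

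The norm constraints give $\|\hat\psi-\psi\|_2\le\Delta R$, $\|c\mathbf 1+Az-q\|_2\le\Delta R$ and $|\psi|\le HR$. They also show that $\psi=\Theta\Psi$ for an operator $\Theta$ of Hilbert–Schmidt norm at most $HR$. By Lemma A.3(a), the other constraints pass to the population up to sampling errors:

$$\mathbb E|\psi|^2\le2T,\qquad\mathbb E\big||\psi|^2-q\big|\le2\eta,\qquad\mathbb E|e\cdot\psi-f|\le2\eta.$$

Given $h\in[-1,1]^n$, take $\tilde h$ from Lemma A.3(b). Then $\mathbb E[\tilde h\psi]$ differs from $\mathbb E_n[h\hat\psi]$ by a sampling error, and likewise $\mathbb E[\tilde hf_i]$ from $\mathbb E_n[hf_i]$. Since $Q[h]=|\mathbb E_n[h\hat\psi]|^2$, Lemma A.1 yields a negligible $\xi$ such that

$$\sqrt{Q[h]}\ge\sum_i|\mathbb E_n[hf_i]|-\xi\qquad\text{for all }h\in[-1,1]^n.\tag{11}$$

The large parameter $R$ enters this bound only through sampling errors.

**Rounding.** Let $Q$ be optimal. Put $r=\sqrt{Q[g]}$, $F=Qg/(nr)$ and $f_\sigma=\sum_i\sigma_if_i$. By (11), $r\ge\kappa/2$.

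Fix $h\in[-1,1]^n$ and $s\in(0,1]$. Applying (11) to $(g+sh)/2$ gives

$$\sqrt{Q[g+sh]}\ge\beta+s\,\mathbb E_n[hf_\sigma]-2\xi.$$

On the other hand, $Q[h]\le\operatorname{tr}Q/n\le T$, and concavity of the square root gives

$$\sqrt{Q[g+sh]}\le r+s\,\mathbb E_n[hF]+s^2T/\kappa.$$

Combining these with (10), we obtain

$$\mathbb E_n[h(f_\sigma-F)]\le\frac{\eta+2\xi}s+\frac{sT}\kappa.$$

Take $s=\sqrt{\eta+2\xi}$ and $h=\operatorname{sign}(f_\sigma-F)$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 The Anchor and the Test Vectors

Let $f=\frac1{2m}\sum_r\alpha_rL(\cdot,x_{v_r})$ be the true anchor.

**Lemma B.1.** *There are moderate $m,J,U,1/\kappa$ such that, with probability at least $1-6\varepsilon/10$:*

1. *$\|\hat f-f\|_2\le\eta/4$.*
2. *$\|\sum_ic_if_i\|_1\ge\kappa\max_i|c_i|$ for all $c\in\mathbb R^k$.*
3. *$|\mathbb E_n[g_lf_i]|\ge2\kappa$ for all $i$ and $l$.*
4. *For each $i$, the sign $\sigma_i^l$ of $\mathbb E_n[g_lf_i]$ changes exactly once as $l$ runs from $0$ to $J$. Different $i$ change at different steps.*

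*Proof.* We discard six events, each of probability at most $\varepsilon/10$.

**The anchor.** We have $\mathbb E\|\hat f-f\|_2\le\Delta$. Markov's inequality gives claim 1, outside a first event.

The function $y\mapsto\|L_i(\cdot,y)\|_\mu^2$ is a quadratic of size $B^2$, and it is bounded by $H^2$. By A3 and Lemma A.3(a), its average over the nodes is at least $1/(2B)$. Hence it is at least $1/(4B)$ on a fraction at least $1/(4BH^2)$ of the nodes. Take

$$m=\lceil4BH^2\log(10k/\varepsilon)\rceil.$$

Outside a second event, every $i$ has such a node among $v_1,\dots,v_m$.

Fix $i$ and such a node $v_r$, and condition on all coefficients except $\alpha_r$. Projecting onto $L_i(\cdot,x_{v_r})$ shows that

$$\|f_i\|_\mu\ge\frac{|\alpha_r-\alpha^*|}{4m\sqrt B},$$

where $\alpha^*$ does not depend on $\alpha_r$. Outside a third event, $\|f_i\|_\mu\ge\varepsilon/(40km\sqrt B)$ for all $i$.

Lemmas A.2 and A.3(a) now give an inverse moderate $\kappa_1\le1$ with

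$$\Big\|\sum_ic_if_i\Big\|_1\ge\kappa_1\max_i|c_i|\qquad\text{for all }c.\tag{12}$$

**The Gaussian vectors.** Let $h=\sum_ic_if_i$, with $\max_i|c_i|=1$. Lemma A.4, with $t=\kappa_1/(4k)$, gives a vector $w$ of moderate norm with $\|Aw-h\|_2\le\kappa_1/2$. By (12),

$$\|w\|_2\|A^\top h\|_2\ge\mathbb E_n[(Aw)h]\ge\kappa_1^2/2.$$

The variable $\mathbb E_n[Zh]$ is a centered Gaussian with standard deviation $\|A^\top h\|_2$. Put $Y_i=\mathbb E_n[Zf_i]$ and $Y_i'=\mathbb E_n[Z'f_i]$. It follows that $\sum_ic_iY_i$ has standard deviation at least $\kappa_2\max_i|c_i|$, for an inverse moderate $\kappa_2$. Each $Y_i$ has standard deviation at most $H(H+1)$.

Almost surely, the function $\theta\mapsto Y_i\cos\theta+Y_i'\sin\theta$ has exactly one zero $\theta_i$ in $(0,\pi)$, and it changes sign there. For $i\ne j$,

$$|\sin(\theta_i-\theta_j)|=\frac{|Y_iY_j'-Y_jY_i'|}{|(Y_i,Y_i')|\,|(Y_j,Y_j')|}.$$

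Given $Z$, the expression inside the absolute value in the numerator is Gaussian, with standard deviation at least $\kappa_2|Y_i|$. We use the bound $\Pr[|\mathcal N(0,s^2)|\le t]\le t/s$ for $Y_i$ and for this numerator, and Markov's inequality for the denominator. Outside a fourth event, all the zeros are more than $\pi/J$ apart, for a moderate $J$.

Each $Z_\theta$ has the law of $Z$. Outside a fifth event, therefore,

$$|\mathbb E_n[Z_{\pi l/J}f_i]|\ge\kappa_3:=\frac{\varepsilon\kappa_2}{10k(J+1)}\qquad\text{for all }i,l.$$

**Clipping.** We have $\mathbb E\|Z\|_2^2\le(H+1)^2$. Outside a sixth event, $\|Z_\theta\|_2^2\le20(H+1)^2/\varepsilon$ for all $\theta$. Also,

$$\|Ug_l-Z_{\pi l/J}\|_1\le\|Z_{\pi l/J}\|_2^2/U.$$

Take $U=40H(H+1)^2/(\varepsilon\kappa_3)$. Then $\mathbb E_n[g_lf_i]$ has the sign of $\mathbb E_n[Z_{\pi l/J}f_i]$, and absolute value at least $\kappa_3/(2U)$. Claims 2–4 follow, with $\kappa=\min\{\kappa_1,\kappa_3/(4U)\}$. ∎

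### B.2 Reconstruction

Assume the conclusions of Lemma B.1. Below, $\approx$ means equality up to a negligible error in $\|\cdot\|_1$.

**Jumps.** By Lemma A.5, $\mathrm{Flip}(\hat f,g_l)\approx\sum_i\sigma_i^lf_i$. Thus $D_l(\hat f)\approx\sigma_i^0f_i$ if sign $i$ changes at step $l$, and $D_l(\hat f)\approx0$ if no sign changes. Since $\|f_i\|_1\ge\kappa$, Step 4 selects exactly the $k$ changes. Relabel so that sign $i$ changes at step $l_i$.

**Signs.** The choice $c=\sigma^0$ has negligible residual in Step 5. The minimizer therefore satisfies $\sum_i(1-c_i\sigma_i^0)f_i\approx0$. Claim 2 gives $\operatorname{sign}(c_i)=\sigma_i^0$.

**Columns.** Call $v$ *accurate* if $\|\hat\ell_v-L(\cdot,x_v)\|_2\le\eta/4$. All but a fraction $16\Delta^2/\eta^2$ of the nodes are accurate.

For an accurate $v$, the function $f+\tau L(\cdot,x_v)$ belongs to $\mathcal F$, and it is within $\eta/2$ of $\hat f+\tau\hat\ell_v$ in $\|\cdot\|_2$. The added term changes each $\mathbb E_n[g_lf_i]$ by at most $\tau H=\kappa/2$. So Lemma A.5 applies with the same signs, and

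$$D_{l_i}(\hat f+\tau\hat\ell_v)\approx\sigma_i^0\big(f_i+\tau L_i(\cdot,x_v)\big).$$

Since $1/\tau$ is moderate, Step 6 recovers $L_i(\cdot,x_v)$ with negligible error. Clipping cannot increase this error, and it bounds the error on every other column by $2H$. Averaging over $v$ gives (3). ∎

## Appendix C: Concentration Bounds for the Observed Network

Define

$$\|X\|_\square=n^{-2}\max_{f,g\in[-1,1]^n}f^\top Xg.$$

Grothendieck's inequality (see Alon and Naor, 2006) states that

$$n^{-2}\sum_{u,v}X_{uv}Y_{uv}\le2\|X\|_\square\|Y\|_{\max}.\tag{13}$$

Let $E$ be $G/\rho$ minus its expectation given the labels. In both of our models, the expected number of edges is at most $Bn^2\rho$. Symmetrize the edge variables and condition on $G$. We must then bound the maximum of $4^n$ Rademacher sums, each with variance at most four times the number of edges. The subgaussian maximal inequality gives

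$$\mathbb E\|E\|_\square\le\frac{O(\sqrt{n\cdot Bn^2\rho})}{n^2\rho}=O\Big(\sqrt{\frac B{n\rho}}\Big).\tag{14}$$

### C.1 Proof of Lemma 4.2

Convexity of $\Lambda$ gives

$$\Lambda(t)-\Lambda(s)-\phi(s)(t-s)\ge\tfrac12\phi_*'(s)\min\{1,(t-s)^2\}.$$

Compare the objective in (6) at $\hat S$ and at $S$, and apply (13). This yields

$$\frac1{n^2}\sum_{u\ne v}\phi_*'(S_{uv})\min\{1,(\hat S_{uv}-S_{uv})^2\}\le16H\|E\|_\square.$$

All entries of $\hat S-S$ are at most $4H$ in absolute value. Treat separately the diagonal and the pairs with $\phi_*'(S_{uv})\le r$. By A4, the expected mean squared error of $\hat S$ is at most

$$16H^2\Big(\frac{16H\,\mathbb E\|E\|_\square}r+Br^{1/a}+\frac1n\Big).$$

With $r=(n\rho)^{-1/4}$, this is $H^{O(1)}(n\rho)^{-1/(4a)}$ by (14).

Multiplying by $\Pi$ on both sides does not increase this error. Put $\bar\Psi=\mathbb E_n\Psi$. Then

$$(\Pi S\Pi)_{uv}=\big\langle\Psi(x_u)-\bar\Psi,\,P(\Psi(x_v)-\bar\Psi)\big\rangle,$$

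which is within $3H|\bar\Psi|$ of $L(x_u,x_v)$. The lemma follows, since $\mathbb E|\bar\Psi|^2\le k/n$. ∎

### C.2 Proof of Theorem 4.4

A1 holds for product measures. By Theorem 4.1, it suffices to construct an estimate with $\mathbb E\Delta^2\le H^{O(1)}(n\rho)^{-c}$, for some $c=c(a)>0$.

Put $V=(n\rho)^{1/10}$ and $W_V=\min\{W,V\}$. Let $Y$ be the matrix with entries $W_V(x_u,x_v)$ off the diagonal and zero on it.

Find a symmetric $\hat W\in[0,V]^{n\times n}$ that minimizes $\|\hat W-G/\rho\|_\square$ to within a factor of two. By (13), minimizing the dual of the max-norm achieves this, and that is a semidefinite program. The matrix $Y$ is feasible, and $\mathbb E|W-W_V|\le BV^{-5}$. With (14), this gives

$$\mathbb E\|\hat W-Y\|_\square=O(BV^{-5}).$$

We compare $\hat W^2/n$ with $W^{(2)}$ in three steps.

1. If a matrix $X$ and a vector $h$ have entries in $[-V,V]$, then
$$\|Xh/n\|_2^2\le\|Xh/n\|_\infty\|Xh/n\|_1\le V^3\|X\|_\square.$$
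Take $X=\hat W-Y$, and write $\hat W^2-Y^2=X\hat W+(XY)^\top$. The root mean square difference between $\hat W^2/n$ and $Y^2/n$ is then $O(B/V)$ in expectation.
2. For $u\ne v$, given $x_u$ and $x_v$, the entry $(Y^2/n)_{uv}$ is an average of independent terms bounded by $V^2$. Its expected distance from $W_V^{(2)}(x_u,x_v)$ is $O(V^2/\sqrt n)=O(1/V)$.
3. In the norm of $L^2(\mu\otimes\mu)$, we have $\|W^{(2)}-W_V^{(2)}\|\le2\|W\|\,\|W-W_V\|\le2B/V^2$.

The expected mean absolute error off the diagonal is therefore $O(B/V)$.

Put $r=V^{-1/3}$, which is at most $1/2$ by (2). Except on an expected fraction $O(Br^{1/a})$ of the pairs, we have $W^{(2)}\ge r$ and the error is at most $r^2$. On these pairs, the logarithms differ by at most $2r$.

Let $\hat S$ be the entrywise logarithm of $\hat W^2/n$, clipped to $[-2H,2H]$. Its expected mean squared error is $O(BH^2r^{1/a})$. Put $\hat L=\Pi\hat S\Pi$, and finish as in Section C.1. ∎

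## Appendix D: Properties of the Edge Rules

### D.1 Proof of Proposition 4.3

By (7), it suffices to represent $h=\langle\omega,\Psi_i\rangle$, where $|\omega|\le H$.

**Case (a).** Replacing $w$ by $-w$ if necessary, assume $P\succeq I/B$. Put $X=P^{1/2}\Psi$ and $\Sigma=\mathbb E[X\otimes X]$. Then $h=\langle\theta,X\rangle$ for some $|\theta|\le\sqrt B\,|\omega|$.

For $\lambda>0$, take $w=\langle(\Sigma+\lambda)^{-1}\theta,X\rangle$. Then $h-Lw=\lambda w$. Since $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$, we have $\|w\|_\mu\le|\theta|/(2\sqrt\lambda)$. The choice $\lambda=t^2/|\theta|^2$ gives

$$\|h-Lw\|_\mu\le t/2,\qquad\|w\|_\mu\le|\theta|^2/(2t).$$

**Case (b).** For a unit vector $\theta$, some summand of $\langle\theta,\Psi\rangle$ has variance at least $1/(kB)$. By Lemma A.2, the covariance $\Sigma$ of $\Psi$ is then at least $H^{-C}I$, for some $C=C(a)$. Regard $\omega$ as a vector in $\bigoplus_j\mathcal H_j$. The function $w=\langle\Sigma^{-1}P^{-1}\omega,\Psi\rangle$ satisfies $Lw=h$ and has polynomially bounded norm.

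**Case (c).** Here $P=P_0\otimes I$. Apply the computation of case (a) to coordinate $i$ alone, with the identity operator. It gives a mean-zero $w_0\in L^2(\mu_i)$, of norm at most $|\omega|^2/(2t)$, such that $\theta=\mathbb E[w_0\Psi_i]$ satisfies $\|h-\langle\theta,\Psi_i\rangle\|_\mu\le t/2$.

For each $j$, define

$$w_j=(P_0^{-1})_{ji}\,w_0\,\frac{d\mu_i}{d\mu_j}.$$

Under $\mu_j$, this function has mean zero and norm polynomial in $H/t$. Moreover, $\mathbb E_{\mu_j}[w_j\Psi_j]=(P_0^{-1})_{ji}\theta$.

Choose any $j'\ne j$, and let $r_j=d\nu_{jj'}/d\mu$, which exists by A1. Under $\nu_{jj'}$, coordinate $j$ is independent of the others. Hence $w=\sum_jw_jr_j$ satisfies $\mathbb E[w\Psi]=((P_0^{-1})_{ji}\theta)_j$, and so $Lw=\langle\theta,\Psi_i\rangle$.

To bound the norm, replace $r_j$ by $r_j\mathbf 1[r_j\le V]$. The $j$-th term then has norm at most $\sqrt V\,\|w_j\|_\mu$. By A1 and Markov's inequality, $\nu_{jj'}(r_j>V)\le BV^{-1/a}$. By Cauchy–Schwarz, the truncation changes $Lw$ pointwise by at most

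$$H\sqrt{BV^{-1/a}}\sum_j\|w_j\|_\mu.$$

This is at most $t/2$ for some $V$ polynomial in $H/t$. ∎

### D.2 Proof of Proposition 4.5

Write $k=4^r$. Let $O$ be the $r$-th Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is symmetric and orthogonal, its entries are $\pm k^{-1/2}$, and $O\mathbf 1=\mathbf 1$.

Let $\omega=\frac12\delta_0+\frac12\mathrm{Unif}[-1,1]$. Choose a pair of coordinates uniformly at random, draw them independently from $\omega$, and set the rest to zero. With probability $1/2$, multiply the resulting vector by $O$. Call the result $\xi$. It lies in $[-1,1]^k$, and its law is invariant under $O$. Let $\mu$ be the law of $x=(\mathbf 1+\xi)/2$.

**The conditions.** Each marginal of $\xi$ is dominated by $2\sqrt k\,\omega$. For any pair of coordinates, the law of $\xi$ dominates $k^{-2}\,\omega\otimes\omega\otimes\delta_0$. Thus A1 holds with $a=1$ and $B=4k^3$.

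The vector $\xi$ has mean zero and covariance $I/(3k)$, and $L_i=\xi(i)\xi'(i)/4$. This gives A3 and the first requirement of A2. The link is the identity, so A4 holds.

**Two explanations of one graph.** Replacing every $x_u$ by $Ox_u$ preserves the law of the memberships and every edge probability. An estimator is therefore equally likely to achieve (3) for either set of memberships.

For all $i$ and $j$, and independent $\xi,\xi'$,

$$\mathbb E\Big(\xi(i)\xi'(i)-(O\xi)(j)\,(O\xi')(j)\Big)^2=\frac{2(1-1/k)}{9k^2}\ge\frac1{6k^2}.$$

The expression in parentheses is bounded by two. Each contribution in the first model is thus at $L^1$ distance at least $1/(48k^2)$ from each contribution in the second.

By the law of large numbers for U-statistics, the empirical distances all exceed $2\varepsilon=1/(50k^2)$ with probability $1-o(1)$. On that event, no output can achieve (3) for both models. ∎
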